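\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muin}{\mu_{\mathrm{in}}}
\newcommand{\muout}{\mu_{\mathrm{out}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{MetaBounce: Dimension-Free Fast Rates\\ at the Cost of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive methods such as MetaGrad get fast rates on easy convex losses by
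maintaining a $d\times d$ matrix, and the dimension $d$ enters their regret.
Exponential weights over all parameter vectors replace $d$ by a
Kullback--Leibler divergence, but require a posterior that depends on all past
data. We show that for i.i.d.\ convex Lipschitz losses the second guarantee can
be had at nearly the cost of gradient descent. Our method, MetaBounce, makes a
single pass and uses $O(d\ln^2T)$ time and memory per round. It satisfies a
second-order regret bound against every distribution over parameters, in which
the complexity term is the divergence from a Gaussian prior and $d$ does not
appear. It needs no smoothness or curvature, adapts to the Bernstein condition,
and keeps $O(\sqrt T)$ regret on arbitrary sequences. In particular it attains
effective-dimension rates for nonsmooth losses without any matrix or sketch.
Each learning rate is represented by one random particle, whose velocity is
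redrawn along the observed gradients. The analysis compares an entropy balance
for this particle with an optimal transport map.
\end{abstract}

\section{Introduction}

Gradient descent is the standard way to learn from a stream of convex losses,
because a round in $d$ dimensions takes only $O(d)$ time and memory. Its regret
bound of $O(\sqrt T)$ cannot be improved against an adversary \cite{Hazan}.
Data are often much easier than that, however. Under the Bernstein condition,
which can hold even for the hinge loss, the regret may be logarithmic in $T$.

Two kinds of adaptive methods exploit this. The first runs exponential weights
on the whole parameter space. With Squint \cite{Squint} the resulting bound is
second order, implies fast rates under the Bernstein condition \cite{KGE}, and
charges for a comparator distribution $Q$ only its Kullback--Leibler divergence
from the prior. That divergence can be small even if $d$ exceeds $T$. But the
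weights depend on all past losses and are expensive to sample from.

The second kind is MetaGrad \cite{MetaGrad}, which Van Erven and Koolen designed
as an efficient counterpart of Squint. It replaces the losses by quadratics, so
that the weights become Gaussian. A round then costs at least $d^2$, and the
divergence becomes a log-determinant that can be as large as $d\ln T$. They
close by asking for a method that is faster in high dimensions and for one that
adapts to more kinds of easy functions.

We give one method that does both when the data are i.i.d. It pays a loss
$\ell_t\in[0,H]$ and learns from a convex $G$-Lipschitz function
$f_t\ge\ell_t$. For example, $\ell_t$ may be $f_t$ evaluated after clipping the
prediction. The regret $R_T$ is measured against a benchmark loss $\ell_t^*$.
For a distribution $Q$ on $\R^d$ let
\[
A_Q=\E_{u\sim Q}\E\big[f(u)-\ell^*\big],\qquad
V_Q=\E_{u\sim Q}\E\big[(f(u)-\ell^*)^2\big].
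\]
Section~\ref{sec:setup} gives the full definitions.

\begin{theorem}\label{thm:main}
MetaBounce takes $G$, $H$ and $T$ as input and uses $O(d\ln^2T)$ time and
memory per round. Suppose the losses are i.i.d.\ and satisfy the
$(B,\beta)$-Bernstein condition. Then for every distribution $Q$ on $\R^d$ and
every scale $\sigma=2^iH/G$ with integer $|i|\le\lceil\log_2T\rceil$,
\begin{equation}\label{eq:main}
\E[R_T]=O\Big(TA_Q+\sqrt{TV_QK}
 +(BK)^{\frac1{2-\beta}}T^{\frac{1-\beta}{2-\beta}}+(H+G\sigma)K\Big),
\end{equation}
where
\[
K=\Big(1+\KL\big(Q\,\|\,\N(0,\sigma^2I)\big)\Big)\ln^3T
\]
and the hidden constant is universal. On an arbitrary sequence of losses, its
expected total loss is at most $\sum_tf_t(u)+3H\sqrt T$ for every $u$ with
$\|u\|\le H/G$.
\end{theorem}

The dimension does not occur in \eqref{eq:main}. Up to constant and logarithmic
factors and the term $G\sigma K$, this is the guarantee of exponential weights
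with a Gaussian prior and the best learning rate. Choosing $Q$ is part of the
analysis, so the algorithm benefits from the best choice without knowing it.
For quantile regression with covariance eigenvalues $i^{-1/p}$, $0<p<1$, we get
regret $O(T^{p/(1+p)}\ln^3T)$ in every dimension. For the hinge loss, only
examples that are not classified with a large margin contribute to the
effective dimension. MetaGrad's stochastic rates are the special case where $Q$
is concentrated around the optimum.

The main difficulty is that we can neither store the posterior nor run a
sampler until it mixes. Instead, a particle moves through the prior and takes
one step per example. Each example is used once, for a random change of
velocity in the direction of its gradient. We show that these steps suffice to
push the free energy of the particle's law down to that of $Q$. The noise in
the gradients costs only the variance of the \emph{excess loss}, which is
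exactly what the Bernstein condition controls.

\paragraph{Related Work}
Online Newton Step \cite{ONS} and MetaGrad have been made cheaper by avoiding
costly projections \cite{MG,LightONS}, in response to a question of Koren
\cite{Koren}, and by merging the learning rates into one learner \cite{Yang}.
All of these keep a $d\times d$ matrix. Sketching \cite{SON,KONS,MetaGradJ}
reduces the cost to $O(md)$ for a sketch of size $m$, and the regret then pays
for the part of the spectrum that is discarded. These guarantees hold for
arbitrary sequences, whereas our fast rates need i.i.d.\ data. Asgari
\cite{Asgari} adapts to strong convexity in linear memory. Averaged stochastic
gradient descent attains fast and effective-dimension rates for least squares
\cite{BM,DB}, by arguments that use the quadratic form of the loss. We know of
no earlier single-pass method of nearly linear cost with a bound like
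\eqref{eq:main} for general convex losses.

Oracle inequalities of this form are classical for Gibbs posteriors
\cite{Catoni,Zhang}. Samplers that track such posteriors online \cite{NR,LMV}
have costs or guarantees that depend polynomially on $d$. The dimension-free
sampler of Gopi, Lee and Liu \cite{GLL} takes about $(bG\sigma)^2$ evaluations
at inverse temperature $b$. Fast rates need $b$ close to $\eta T$ for a learning
rate $\eta\gg1/\sqrt T$, so this count is in general far more than $T$.

Our particle is a variant of the bouncy particle sampler \cite{PdW,BVD}. It
borrows the elliptical flights of the Boomerang sampler \cite{Boomerang}, the
redrawn normal velocity of forward event-chain methods \cite{MDS}, and the
observation that such samplers tolerate unbiased gradients \cite{ZigZag}.
Processes of this kind have been used for annealing \cite{Monmarche} and for
nonconvex learning \cite{YNI}; for their mixing times see \cite{LW,CCLZ}. The
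idea of correcting the entropy by the correlation between velocity and an
optimal transport displacement is due to Lu \cite{Lu}, for underdamped Langevin
dynamics. The Gaussian transport calculation goes back to Cordero-Erausquin
\cite{CE}. What we add is a bounce rule and an entropy inequality for it that
convert gradient noise into excess loss variance, and the resulting regret
bound. Our master is the tilted exponential weights of \cite{Squint,MetaGrad}.

\paragraph{Outline}
Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:examples}
derives fast rates from Theorem~\ref{thm:main}. The algorithm is described in
Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. The longer
proofs are in the appendix.

\section{Setup}\label{sec:setup}

There are $T\ge128$ rounds. In round $t$ the learner picks $w_t\in\R^d$,
possibly at random, and pays $\ell_t(w_t)$. It may then evaluate $\ell_t$,
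$f_t$ and a subgradient $\nabla f_t$ at points of its choice, after which these
functions are discarded. We assume that
\begin{equation}\label{eq:bounds}
f_t:\R^d\to\R\text{ is convex and $G$-Lipschitz},\qquad
0\le\ell_t\le\min\{f_t,H\}.
\end{equation}
Norms are Euclidean, $r_+=\max\{r,0\}$, and all functions and subgradient
selections are measurable. An evaluation is charged $O(d)$ time. Arithmetic on
real numbers and draws from fixed distributions on $\R$ have unit cost.

In the stochastic case, $(f_t,\ell_t,\ell_t^*)$ are independent copies of an
\emph{example} $(f,\ell,\ell^*)$. The benchmark $\ell^*\in[0,H]$ need not be
observed. We write
\[
X(w)=\ell(w)-\ell^*,\qquad Z(w)=f(w)-\ell^*,\qquad
R_T=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t^*\big).
\]
For $B>0$ and $\beta\in(0,1]$, the \emph{$(B,\beta)$-Bernstein condition} says
that
\begin{equation}\label{eq:bernstein}
\E X(w)\ge0\quad\text{and}\quad\E X(w)^2\le B\,(\E X(w))^\beta
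\qquad\text{for all }w\in\R^d.
\end{equation}
The prediction from a uniformly chosen round has expected excess risk
$\E[R_T]/T$, so our bounds are also bounds for single-pass learning. We write
$P_\sigma=\N(0,\sigma^2I)$ and call the values of $\sigma$ in
Theorem~\ref{thm:main} \emph{grid scales}.

\section{Fast Rate Examples}\label{sec:examples}

If a set of good parameters has prior mass $e^{-k}$, we may take $Q$ to be the
prior conditioned on that set. Then $K=(1+k)\ln^3T$, whatever the shape of the
set. The examples below use Gaussian $Q$. They are proved in
Appendix~\ref{app:examples}.

\paragraph{Effective Dimension}
Let an example consist of features $\xi\in\R^d$ with $\|\xi\|\le1$ and a label
$y$. Let $L(\cdot,y)\ge0$ be convex and $1$-Lipschitz, and suppose that
clipping $r$ to $\bar r\in[-1,1]$ gives $L(\bar r,y)\le\min\{L(r,y),2\}$. This
covers the hinge loss, and the absolute and quantile losses when $|y|\le1$. Put
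$f(w)=L(w^\top\xi,y)$, let $\ell(w)$ be the loss of the clipped prediction, and
take $G=1$ and $H=2$. Let $M=\E[\xi\xi^\top]$.

\begin{corollary}\label{cor:linear}
Assume \eqref{eq:bernstein}. For every $u\in\R^d$ and every grid scale
$\sigma$,
\[
\E[R_T]=O\Big(T\,\E Z(u)+\sqrt{TK\,\E Z(u)^2}
 +(BK)^{\frac1{2-\beta}}T^{\frac{1-\beta}{2-\beta}}+(1+\sigma)K\Big),
\]
where $K=\big(1+\|u\|^2/\sigma^2+\ln\det(I+T^2\sigma^2M)\big)\ln^3T$.
Furthermore:
\begin{enumerate}
\item[(a)] If $r\mapsto\E[L(r,y)\mid\xi]$ has an $S$-Lipschitz derivative,
then $T^2$ may be replaced by $T$ inside the determinant, at the cost of an
extra term $O(SK)$.
\item[(b)] For the hinge loss and $\sigma^2\le1/(4\ln T)$, the matrix $M$ may
be replaced by $\E\big[\xi\xi^\top\mathbf 1\{y\,u^\top\xi<2\}\big]$.
\end{enumerate}
\end{corollary}

Consider quantile regression where $y$ has a conditional density on $[-1,1]$
between $p_0>0$ and $p_1$, and the true conditional quantile is $u^\top\xi$
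with $\|u\|\le1$. With $\ell^*=f(u)$ we have $Z(u)=0$, $S=p_1$, $\beta=1$ and
$B=2/p_0$. If the $i$th eigenvalue of $M$ is at most $i^{-1/p}$ for some
$p\in(0,1)$, then
\begin{equation}\label{eq:quantile}
\E[R_T]=O\big(T^{p/(1+p)}\ln^3T\big),
\end{equation}
with a constant that depends only on $p$, $p_0$ and $p_1$. This is the exponent
that is minimax optimal for ridge regression under the same spectrum
\cite{CDV}. It is reached here for a nonsmooth loss, without knowing $p$ or any
eigenvector.

Part (b) goes beyond the spectrum of the features. If the examples with margin
below $2$ span a subspace of dimension $k$, then
$K=O((1+k+\|u\|^2)\ln^4T)$, however many directions the other examples occupy.

\paragraph{Bounded Domains}
The usual setting of online convex optimization is also included. Let
$\U\ni0$ be closed and convex with diameter $D$ and Euclidean projection $\Pi$.
Let the losses $\bar f_t$ be convex and $G_0$-Lipschitz on $\R^d$. The learner
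plays $\Pi w_t$, and we set
\[
\ell_t(w)=\bar f_t(\Pi w)-\bar f_t(0)+G_0D,\qquad
f_t(w)=\bar f_t(w)+G_0\dist(w,\U)-\bar f_t(0)+G_0D.
\]
Then \eqref{eq:bounds} holds with $G=2G_0$ and $H=2G_0D$, and each evaluation
needs one projection. The benchmark is $\ell^*=\ell(u^*)$, where $u^*$
minimizes $\E\bar f$ over $\U$.

\begin{corollary}\label{cor:domain}
Under \eqref{eq:bernstein}, the bound
\[
\E[R_T]=O\Big((BK)^{\frac1{2-\beta}}T^{\frac{1-\beta}{2-\beta}}+G_0DK\Big)
\]
holds with $K=d\ln^4T$. The Bernstein condition on gradients from
\cite[Section~3]{MetaGrad} implies \eqref{eq:bernstein} with $B$ multiplied by
$\pi^2/\sin^2(\pi\beta/2)$.
\end{corollary}

\section{MetaBounce Algorithm}\label{sec:alg}

MetaBounce consists of a master and one particle for each pair
\begin{equation}\label{eq:grid}
\sigma=\frac{2^iH}{G},\qquad \eta=\frac{2^{-k}}{16(H+G\sigma)},
\qquad |i|\le\lceil\log_2T\rceil,\quad 0\le k\le\lceil\log_2T\rceil.
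\end{equation}

\paragraph{Master}
The experts of Algorithm~\ref{alg:master} are the particles, which share prior
weight $1/2$ equally, and one copy of gradient descent. That copy has prior
weight $1/2$ and learning rate $1/(2H\sqrt T)$ in the master. It starts at $0$
and takes steps $-H\nabla f_t/(G^2\sqrt T)$. In the examples of
Section~\ref{sec:examples}, the random choice in line~\ref{line:play} can be
replaced by averaging the clipped predictions or the projected points, which by
convexity does not increase the loss.

\begin{algorithm}[t]
\caption{MetaBounce Master}\label{alg:master}
\begin{algorithmic}[1]
\Require experts $e$ with learning rates $\eta_e$ and prior weights $\varpi_1^e$
\For{$t=1,\dots,T$}
\State Collect the predictions $w_t^e$
\State\label{line:play} Play $w_t^e$ with probability
 $p_t^e\propto\eta_e\varpi_t^e$
\State Compute $\hat\ell_t=\sum_ep_t^e\ell_t(w_t^e)$ and
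 $r_t^e=\hat\ell_t-\ell_t(w_t^e)$
\State Set $\varpi_{t+1}^e=\varpi_t^e\exp\big(\eta_er_t^e-(\eta_er_t^e)^2\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{MetaBounce Particle}\label{alg:particle}
\begin{algorithmic}[1]
\Require scale $\sigma$ and learning rate $\eta\le1/(16(H+G\sigma))$
\State Draw $x,v\sim\N(0,I)$ independently and set $n=1$
\For{$t=1,\dots,T$}
\State Report $w=\sigma x$ to the master
\If{a coin with success probability $1/(1+n)$ succeeds}
 \State $n\gets(1+\alpha)n$ and redraw $v\sim\N(0,I)$ \Comment{New epoch}
\Else \Comment{Bounce}
 \State $a\gets\min\{1,2H/f_t(w)\}\,\nabla f_t(w)/G$
 \State $s\gets a^\top v+\sqrt{1-\|a\|^2}\,\zeta$ with $\zeta\sim\N(0,1)$
 \State With probability $p(s)$, draw $s'\sim\nu$ and set $v\gets v+(s'-s)a$
\EndIf
\State $h\gets3/\big(c\eta G\sigma(1+n)\big)$ and draw $\tau\sim\mathrm{Exp}(1)$
\State $(x,v)\gets(x\cos h\tau+v\sin h\tau,\ v\cos h\tau-x\sin h\tau)$
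 \Comment{Flight}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Particles}
Algorithm~\ref{alg:particle} keeps a position $x$, a velocity $v$ and a number
$n$. It uses
\[
c=\frac1{2+\sqrt{2\ln T}},\qquad
\alpha=\frac1{12(1+4\ln T)},\qquad
p(s)=\min\big\{1,\,c(s+\tfrac13)_+\big\},
\]
and the distribution $\nu$ on $\R$ with density proportional to
$e^{-s^2/2}\max\{\frac13,-s\}$.

A \emph{flight} rotates $(x,v)$ and preserves the standard Gaussian. In a
\emph{bounce}, $s$ is a noisy reading of how fast the particle is moving uphill
on the current loss. The larger it is, the more likely it is to be replaced by
a fresh value, which on average points downhill. The rule is chosen so that the
expected change in $v$ is always a nonpositive multiple of $a$. This lets us
use convexity inside the second-order bound. The factor $\min\{1,2H/f_t\}$
makes large losses count only logarithmically. An \emph{epoch} lasts $1+n$
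rounds on average, and successive epochs lower the temperature.

\paragraph{Total run time}
A particle takes $O(d)$ time and memory and one evaluation per round. The grid
\eqref{eq:grid} has $O(\ln^2T)$ points, which gives the cost stated in
Theorem~\ref{thm:main}.

\section{Analysis}\label{sec:analysis}

We first compare the master with each particle, then compare each particle with
$Q$, and finally choose a grid point. For a fixed learning rate we use the
Bernstein condition only through
\begin{equation}\label{eq:central}
\E X(w)\ge0\quad\text{and}\quad8\eta\,\E X(w)^2\le\E X(w)+\eps
\qquad\text{for all }w,
\end{equation}
where $\eps\ge0$.

\subsection{Master}

\begin{lemma}[Master regret \cite{Squint,MetaGrad}]\label{lem:master}
For every expert $e$ and every sequence of losses,
\[
\sum_{t=1}^Tr_t^e\le\eta_e\sum_{t=1}^T(r_t^e)^2+\frac{\ln(1/\varpi_1^e)}{\eta_e}.
\]
\end{lemma}

\begin{proof}
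We have $|\eta_er_t^e|\le1/2$, and $e^{r-r^2}\le1+r$ for $r\ge-1/2$. Since
$\sum_e\varpi_t^e\eta_er_t^e=0$, the total weight $\sum_e\varpi_t^e$ never
increases. Hence $\varpi_{T+1}^e\le1$, and we take logarithms.
\end{proof}

\subsection{Particles}

Let $\Lambda(r)=\min\{r,2H\}+2H\big(\ln\frac r{2H}\big)_+$, so that
$\Lambda'(r)=\min\{1,2H/r\}$. Define the potential $\Phi$ and, for a law $\mu$
on $\R^d$, the free energy at inverse temperature $b$ by
\[
\Phi(w)=\E\big[\Lambda(f(w))-\ell^*\big],\qquad
\F_b(\mu)=b\,\E_\mu\Phi+\KL(\mu\|P_\sigma).
\]
The next lemma is the core of the paper. It says that the free energy falls
during an epoch unless the particle is already about as good as $Q$.

\begin{lemma}[One epoch]\label{lem:epoch}
Consider an epoch with parameter $n$ and put $b=c^2\eta n/3$. Suppose that
$\sigma x$ has law $\muin$ at its start, with $\KL(\muin\|P_\sigma)<\infty$,
and let $\muout$ be the law of the prediction in its last round. Let $Q$ have
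compact support, with $\KL(Q\|P_\sigma)$ and $V_Q$ finite. Then there is a
coupling of $w\sim\muout$ and $u\sim Q$, independent of a fresh example, such
that $\Xi=\min\{f(w),2H\}-f(u)$ satisfies
\[
\F_b(\muout)-\F_b(\muin)+\tfrac13\KL(\muout\|P_\sigma)
 +\tfrac b3\,\E\big[\Xi-\eta\,\Xi^2\big]
\le\tfrac13\KL(Q\|P_\sigma)+\frac nT.
\]
Moreover, for every $g\ge0$, the expected sum of $g$ over the predictions made
in the epoch equals $(1+n)\E_{\muout}g$.
\end{lemma}

The proof is in Appendix~\ref{app:epoch}. Summing over epochs, which we do in
Appendix~\ref{app:particle}, gives the following bound.

\begin{lemma}[Particle regret]\label{lem:particle}
Suppose \eqref{eq:central} holds. For every $Q$, and with $K$ as in
Theorem~\ref{thm:main}, the particle with parameters $(\sigma,\eta)$ has
expected regret
\[
O\big(T(A_Q+\eta V_Q+\eps)+K/\eta\big).
\]
\end{lemma}

\subsection{Composition}

\begin{theorem}[Grid point regret]\label{thm:grid}
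Let $(\sigma,\eta)$ be a grid point for which \eqref{eq:central} holds. Then,
for every $Q$, MetaBounce satisfies
\[
\E[R_T]=O\big(T(A_Q+\eta V_Q+\eps)+K/\eta\big).
\]
\end{theorem}

\begin{proof}
Let $e$ be the corresponding particle and $R_T^e$ its regret. Put
$\hat X_t=\hat\ell_t-\ell_t^*$ and $X_t^e=\ell_t(w_t^e)-\ell_t^*$. The
probabilities and predictions in round $t$ are independent of example $t$. By
Jensen's inequality and \eqref{eq:central},
\[
\eta\,\E(r_t^e)^2\le2\eta\,\E\hat X_t^2+2\eta\,\E(X_t^e)^2
\le\tfrac14\big(\E\hat X_t+\E X_t^e+2\eps\big).
\]
Lemma~\ref{lem:master} therefore gives
$\frac34\E R_T\le\frac54\E R_T^e+\frac12T\eps+O(\ln\ln T)/\eta$. Now apply
Lemma~\ref{lem:particle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $K$ and $V_Q$ are finite, as otherwise there is nothing to prove.
Put $\eps=(BK/T)^{1/(2-\beta)}$ and
\[
\eta^*=\min\Big\{\frac1{16(H+G\sigma)},\ \frac{\eps^{1-\beta}}{8B},\
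 \sqrt{\frac K{TV_Q}}\Big\}.
\]
Since $\eps^{1-\beta}r^\beta\le r+\eps$ for $r\ge0$, condition
\eqref{eq:central} holds for all $\eta\le\eta^*$. Also
\[
K/\eta^*=\max\big\{16(H+G\sigma)K,\ 8T\eps,\ \sqrt{TV_QK}\big\}.
\]
If the grid contains some $\eta\in[\eta^*/2,\eta^*]$ for this $\sigma$, then
Theorem~\ref{thm:grid} gives \eqref{eq:main}. If not, then $K/\eta^*\ge HT$,
and \eqref{eq:main} follows from $R_T\le HT$.

On an arbitrary sequence, Lemma~\ref{lem:master} shows that $\sum_t\hat\ell_t$
exceeds the loss of gradient descent by at most
$(\frac12+2\ln2)H\sqrt T\le2H\sqrt T$. By $\ell_t\le f_t$ and the standard
analysis \cite{Hazan}, that loss is at most $\sum_tf_t(u)+H\sqrt T$ whenever
$\|u\|\le H/G$.
\end{proof}

\section{Discussion and Future Work}

The fast rates are proved in expectation and for i.i.d.\ data, and some
restriction on the data is to be expected. Suppose a method had regret
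$\tilde O(d)$ on every sequence of hinge-type losses with a zero-loss
comparator. Given a separation oracle for a set containing a ball of radius
$\eps$, we could feed it $(\eps+g^\top(w-w_t))_+$ whenever the oracle returns
the unit normal $g$. This would find a point of the set in $\tilde O(d/\eps)$
queries. Blanchard \cite{Blanchard} shows that nearly $\eps^{-2}$ queries are
needed with nearly linear memory, counted in bits.

Several questions remain. MetaBounce evaluates each loss at $O(\ln^2T)$ points
and uses function values, while MetaGrad needs a single gradient. We have not
optimized the constants or the factor $\ln^3T$, and the constant in front of
$A_Q$ is larger than one. It would also be useful to allow non-Gaussian
log-concave priors, which would bring in other geometries.

\appendix

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
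For $\rho\in\{T,T^2\}$ take $Q=\N(u,\Sigma)$ with
$\Sigma=(\sigma^{-2}I+\rho M)^{-1}$, and put
$\Gamma=\ln\det(I+\rho\sigma^2M)$. From $\Sigma\preceq\sigma^2I$ and
$r/(1+r)\le\ln(1+r)$ we get
\[
\KL(Q\|P_\sigma)\le\tfrac12\big(\|u\|^2/\sigma^2+\Gamma\big),\qquad
\E_{w\sim Q}\E\big[((w-u)^\top\xi)^2\big]=\tr(\Sigma M)\le\Gamma/\rho.
\]
As $L$ is $1$-Lipschitz, $A_Q\le\E Z(u)+\sqrt{\Gamma/\rho}$ and
$V_Q\le2\E Z(u)^2+2\Gamma/\rho$. Theorem~\ref{thm:main} with $\rho=T^2$ gives
the first claim.

For (a), expand the conditional risk around $u^\top\xi$. The linear term has
mean zero under $Q$, so $A_Q\le\E Z(u)+S\Gamma/(2\rho)$, and we take $\rho=T$.

For (b), define $\Sigma$ with the smaller matrix. Examples with
$y\,u^\top\xi<2$ are treated as before. On the others $f(u)=0$ and
$0\le f(w)\le(|(w-u)^\top\xi|-1)_+$, where $(w-u)^\top\xi$ is a centred
Gaussian of variance at most $\sigma^2$. The first two moments of this bound
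are $O(e^{-1/(2\sigma^2)})=O(T^{-2})$.
\end{proof}

For \eqref{eq:quantile}, the second derivative of the conditional risk is the
conditional density of $y$. This gives $S=p_1$, and also
$\E X(w)\ge\frac{p_0}2\E(\bar r-u^\top\xi)^2\ge\frac{p_0}2\E X(w)^2$, where
$\bar r$ is the clipped prediction. Next,
\[
\ln\det(I+T\sigma^2M)\le\int_0^\infty\ln(1+T\sigma^2r^{-1/p})\,dr
=O\big((T\sigma^2)^p\big).
\]
Take a grid scale with $\sigma^2$ within a factor $4$ of $T^{-p/(1+p)}$.

\begin{proof}[Proof of Corollary~\ref{cor:domain}]
The bound is trivial if $d>T$. Otherwise take $\sigma=H/G=D$ and
$Q=\N(u^*,D^2I/(dT^2))$. Since $f(u^*)=\ell^*$, we have $A_Q\le H/T$ and
$V_Q\le H^2/T^2$, while $\KL(Q\|P_\sigma)=O(d\ln T)$.

Put $Y_w=(w-u^*)^\top\nabla\bar f(w)$. The condition in \cite{MetaGrad} is
$\E Y_w^2\le B(\E Y_w)^\beta$ for all $w\in\U$. Fix $w\in\U$ and let
$w_r=u^*+r(w-u^*)$, so that $X(w)=\int_0^1Y_{w_r}\,dr/r$. Convexity and
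optimality of $u^*$ give
\[
\E X(w)\ge\E[\bar f(w)-\bar f(w_r)]\ge\frac{1-r}r\,\E Y_{w_r}.
\]
By Minkowski's inequality,
\[
\sqrt{\E X(w)^2}\le\sqrt{B(\E X(w))^\beta}
 \int_0^1r^{\beta/2-1}(1-r)^{-\beta/2}\,dr,
\]
and the integral equals $\pi/\sin(\pi\beta/2)$. For $w\notin\U$ use
$X(w)=X(\Pi w)$.
\end{proof}

\section{One Epoch (Proof of Lemma~\ref{lem:epoch})}\label{app:epoch}

We work with the state $z=(x,v)$, and $\pi$ now denotes the standard Gaussian
on $\R^{2d}$. A divergence with one argument is taken with respect to the
standard Gaussian. Put
\[
\gamma=\frac1{1+n},\qquad\theta=\frac h\gamma=\frac3{c\eta G\sigma}\ge1,
\]
and let $\mathcal R_r$ be the rotation by angle $r$ used in the flight. We
repeatedly use the Donsker--Varadhan formula
\[
\KL(\mu\|\mu')=\sup_g\big\{\E_\mu g-\ln\E_{\mu'}e^g\big\},
\]
in which it suffices to take bounded $g$.

\subsection{The law of an epoch}\label{app:law}

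Let $\mu_0$ be the law of the state at the start of the epoch, where $v$ is a
fresh Gaussian. Then $\KL(\mu_0)=\KL(\muin\|P_\sigma)$. Let $z_1$ result from
$\mu_0$ by a flight, let $z_{i+1}$ result from $z_i$ by a bounce and a flight,
and let $\mu_i$ be the law of $z_i$. This also describes the first epoch,
because flights preserve $\pi$.

The epoch has length $i$ with probability $\gamma(1-\gamma)^{i-1}$,
independently of this chain. Hence the state in its last round has law
\[
\mu=\sum_{i\ge1}\gamma(1-\gamma)^{i-1}\mu_i,
\]
and the expected sum of a nonnegative function over its rounds is
$\gamma^{-1}$ times the mean under $\mu$. This proves the last claim of the
lemma. Flights preserve $\|z\|$, and a bounce increases it by at most
$|\zeta|+|s'|$. So $\E\|z_i\|^2=O(i^2)$, and $\mu$ has a finite second moment.

The formula for $\mu$ shows that it is invariant under the following
\emph{regenerating step}. Given $z$, with probability $\gamma$ let $z^+$ be an
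independent draw from $\mu_0$, and otherwise let $z^+$ be the result of a
bounce with a fresh example. Then output $z'=\mathcal R_{h\tau}z^+$.

\subsection{The bounce}

Let $\varphi$ be the standard normal density and define
\[
q(s)=\max\{\tfrac13,-s\}=(s+\tfrac13)_+-s,\qquad
\varrho=\E(\zeta+\tfrac13)_+=\E q(\zeta)=0.587\ldots
\]
Then $\nu$ has density $\varphi q/\varrho$. Let $\nu^+$ have density
$\varphi(s)(s+\frac13)_+/\varrho$. By Gaussian integration by parts, $\nu$ has
mean $-m$ and $\nu^+$ has mean $m^+$, where
\[
m=\Pr(\zeta<-\tfrac13)/\varrho=0.628\ldots,\qquad
m^+=\Pr(\zeta>-\tfrac13)/\varrho=1.073\ldots,\qquad m+m^+=1/\varrho.
\]
The velocity $v^+$ after a bounce therefore satisfies
\begin{equation}\label{eq:kick}
\E[v^+-v\mid v,a,s]=-k(s)\,a,\qquad k(s)=p(s)(s+m)\ge0.
\end{equation}
The sign holds because $p(s)=0$ for $s\le-\frac13$ and $m>\frac13$.

The function $\iota(r)=\E(\zeta+r)_+$ is a convolution of log-concave
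functions, so it is log-concave. Its logarithmic derivative at $\frac13$ is
$m^+$. Thus, for all real $r$,
\begin{equation}\label{eq:mgf}
\E_{\nu^+}e^{rs}=e^{r^2/2}\,\iota(\tfrac13+r)/\iota(\tfrac13)
\le e^{r^2/2+rm^+}.
\end{equation}
Let $o(s)=c(s+\frac13)_+-p(s)=(c(s+\frac13)-1)_+$ be the amount lost by
capping $p$ at one. Take $r=1/c-2=\sqrt{2\ln T}\ge2c$. Then
$e^{2o(s)}\le1+e^{r(s+1/3-1/c)}$, and \eqref{eq:mgf} with $m^++\frac13\le2$
gives
\begin{equation}\label{eq:overflow}
\E_{\nu^+}e^{2o(s)}\le1+e^{-r^2/2}=1+1/T.
\end{equation}

\begin{lemma}[Change of measure for a bounce]\label{lem:bounce}
Fix $a$ with $\|a\|\le1$ and a real number $\lambda\le\frac16$. Put
\[
W(v)=1-c\,a^\top v-c\lambda+\E[o(s)\mid v].
\]
Then $W\ge0$, and there is a function $S$ of $s$ and the outcome of the bounce
such that:
\begin{enumerate}
\item[(i)] if $v\sim\N(0,I)$, then $\E[e^S\psi(v^+)]=\E[W(v)\psi(v)]$ for all
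$\psi\ge0$;
\item[(ii)] $\E[S\mid v,s]\ge o(s)-\lambda k(s)-7\lambda^2-1/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\E[s\mid v]=a^\top v$, we have
$W(v)=\E[1-p(s)+c(q(s)-\lambda)\mid v]\ge0$. Let $S=0$ if the velocity is left
alone, and otherwise let
\[
S=o(s)-\lambda(s+m)-\ln C_\lambda+\ln\Big(1-\frac\lambda{q(s')}\Big),
\qquad
C_\lambda=\frac{\E\big[p(\zeta)e^{o(\zeta)-\lambda(\zeta+m)}\big]}{c\varrho}.
\]

(i) If $v$ is standard Gaussian, then so is $s$, and $s$ is independent of
$v_0=v-sa$. The case of no change contributes $\E[(1-p(s))\psi(v)]$. In the
other case $v^+=v_0+s'a$. Integrating out $s$ produces a factor $c\varrho$, so
the contribution is
\[
c\,\E\int\varphi(s')\big(q(s')-\lambda\big)\psi(v_0+s'a)\,ds'
=c\,\E\big[(q(s)-\lambda)\psi(v)\big].
\]
The two contributions add up to $\E[W(v)\psi(v)]$.

(ii) Since $p(s)=1$ whenever $o(s)>0$,
\[
\E[S\mid v,s]=o(s)-\lambda k(s)
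 +p(s)\big(\E_\nu\ln(1-\lambda/q)-\ln C_\lambda\big).
\]
We have $\lambda/q\le\frac12$, and $\ln(1-r)\ge-r-r^2$ for $r\le\frac12$. Also
$\E_\nu[1/q]=1/\varrho$ and $\E_\nu[1/q^2]\le3/\varrho\le6$. Hence
\[
\E_\nu\ln(1-\lambda/q)\ge-\lambda/\varrho-6\lambda^2.
\]
Next, $p(s)\le c(s+\frac13)_+$ gives
$C_\lambda\le\E_{\nu^+}e^{o(s)-\lambda(s+m)}$. By Cauchy--Schwarz,
\eqref{eq:mgf} and \eqref{eq:overflow},
\[
\ln C_\lambda\le\frac1T+\lambda^2-\lambda(m+m^+)
=\frac1T+\lambda^2-\frac\lambda\varrho.
\]
The terms linear in $\lambda$ cancel, and $p(s)\le1$ completes the proof.
\end{proof}

\subsection{The entropy balance}

Given a function $W'\ge0$ on $\R^{2d}$, assign to a flight from $z$ the score
\[
S'=\tau-\int_0^\tau W'(\mathcal R_{hr}z)\,dr.
\]
For every $\psi\ge0$,
\begin{equation}\label{eq:flight}
\int W'(z)\,\E\big[e^{S'}\psi(\mathcal R_{h\tau}z)\big]\,\pi(dz)
\le\int\psi\,d\pi.
\end{equation}
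To see this, note that $e^\tau$ cancels the density of $\tau$. For each $\tau$
substitute $z\to\mathcal R_{-h\tau}z$, which preserves $\pi$. The left side
becomes
\[
\int\psi(z)\int_0^\infty W'(\mathcal R_{-h\tau}z)
 \exp\Big(-\int_0^\tau W'(\mathcal R_{-hr}z)\,dr\Big)\,d\tau\,\pi(dz),
\]
and the inner integral is at most one. Because $\Pr(\tau>r)=e^{-r}$ is also
the density of $\tau$,
\begin{equation}\label{eq:flightmean}
\E S'=1-\E\,W'(\mathcal R_{h\tau}z).
\end{equation}

The vector $a$ is a function of $x$ and the example, and we allow $\lambda$ to
be one too. Let $\bar W(x,v)$ be the mean of $W(v)$ over the example. Then
Lemma~\ref{lem:bounce}(i), averaged over $x$ and the example, holds on
$\R^{2d}$ with $\pi$ and $\bar W$.

\begin{lemma}[Entropy balance]\label{lem:entropy}
We have $\KL(\mu)<\infty$. Let $z\sim\mu$ be independent of the example. If
$\lambda\le\frac16$ is a square-integrable function of $x$ and the example,
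then
\[
\KL(\mu)-\KL(\mu_0)+n\,\E\big[c\,a^\top v+c\lambda-7\lambda^2\big]
\le n\,\E[\lambda k(s)]+\frac nT.
\]
\end{lemma}

\begin{proof}
We start with finiteness. By convexity, $\KL(\mu_1)\le\KL(\mu_0)$. Suppose
$\mu_i$ has finite divergence and density $\rho_i$ with respect to $\pi$. Score
the step from $z_i$ to $z_{i+1}$ using $\lambda=0$ and $W'=\bar W$. For bounded
$g$, Lemma~\ref{lem:bounce}(i) and \eqref{eq:flight} give
\[
\E\big[e^{S+S'+g(z_{i+1})}/\rho_i(z_i)\big]\le\E_\pi e^g.
\]
Apply Jensen's inequality, Lemma~\ref{lem:bounce}(ii) and
\eqref{eq:flightmean}, and take the supremum over $g$. This yields
$\KL(\mu_{i+1})\le\KL(\mu_i)+\E\bar W(z_{i+1})$. Here $\bar W=O(1+\|v\|)$, so
$\KL(\mu_i)=O(i^2)$, and $\KL(\mu)<\infty$ by convexity.

Now let $\rho$ and $\rho_0$ be the densities of $\mu$ and $\mu_0$ with respect
to $\pi$, and consider the regenerating step $z\to z^+\to z'$. Give a bounce
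the score $S$ from Lemma~\ref{lem:bounce}. Give a regeneration the score
$S=\ln\rho(z)-\ln\rho_0(z^+)$. For all $\psi\ge0$,
\[
\int\E\big[e^S\psi(z^+)\mid z\big]\,\pi(dz)\le\int W'\psi\,d\pi,
\qquad\text{where }W'=\gamma+(1-\gamma)\bar W.
\]
Score the flight with this $W'$, and use \eqref{eq:flight} with the test
function $\rho$. For $z\sim\mu$ we obtain
\[
\E\big[e^{S+S'}\rho(z')/\rho(z)\big]\le1.
\]
All terms in the logarithm are integrable, because $\lambda$ and $z$ are
square-integrable and the divergences are finite. Both $z$ and $z'$ have law
$\mu$, so Jensen's inequality gives $\E S+\E S'\le0$. By \eqref{eq:flightmean}
and Lemma~\ref{lem:bounce}(ii),
\begin{align*}
\E S'&=(1-\gamma)\,\E\big[c\,a^\top v+c\lambda-o(s)\big],\\
\E S&\ge\gamma\big(\KL(\mu)-\KL(\mu_0)\big)
 +(1-\gamma)\,\E\big[o(s)-\lambda k(s)-7\lambda^2-1/T\big].
\end{align*}
Add these and divide by $\gamma$, using $(1-\gamma)/\gamma=n$.
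\end{proof}

\subsection{Two test functions}

Let $\mathcal D\psi=v^\top\nabla_x\psi-x^\top\nabla_v\psi$ be the derivative
along the rotation. Suppose $\psi$ is locally Lipschitz, and that $\psi$ and
$\mathcal D\psi$ grow at most quadratically. Since $\mu$ has a density, $\psi$
is almost surely differentiable at $z'$. Integration by parts in $\tau$ gives
$\E\psi(z')-\E\psi(z^+)=h\,\E\,\mathcal D\psi(z')$. Invariance of $\mu$ under
the regenerating step then implies
\begin{equation}\label{eq:dynkin}
\E_\mu\psi-\E_{\mu_0}\psi
=n\,\E\big[\psi(x,v^+)-\psi(x,v)\big]+\theta\,\E_\mu\mathcal D\psi.
\end{equation}

\paragraph{The potential.}
Take $\psi=\Phi(\sigma x)$. By Rademacher's theorem, Fubini's theorem and
dominated convergence, $\nabla\Phi(\sigma x)=G\,\E[a\mid x]$ for almost every
$x$. So \eqref{eq:dynkin} reads
$\E_{\muout}\Phi-\E_{\muin}\Phi=\theta G\sigma\,\E[a^\top v]$. Since
$b\theta G\sigma=nc$, this is
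\begin{equation}\label{eq:work}
nc\,\E[a^\top v]=b\,\big(\E_{\muout}\Phi-\E_{\muin}\Phi\big).
\end{equation}

\paragraph{The transport map.}
Let $\mu_x$ be the law of $x$ under $\mu$, and let $Q'$ be the law of
$u/\sigma$ for $u\sim Q$. Let
\[
\mathcal I=\KL(\mu)-\KL(\mu_x)
\]
be the mean divergence of the conditional law of $v$ given $x$.

We use the theorems of Brenier and McCann
\cite[Theorems~2.12 and~4.8]{Villani}. For two laws on $\R^d$ with Lebesgue
densities $\rho_1,\rho_2$ and finite second moments, they give a convex $\chi$
whose gradient maps the first law to the second. Moreover, its Alexandrov
Hessian satisfies $\rho_1(x)=\rho_2(\nabla\chi(x))\det\nabla^2\chi(x)$ almost
surely under the first law.

Apply this to $\mu_x$ and $Q'$. As $Q'$ has compact support, $\chi$ may be
taken Lipschitz on $\R^d$. The Hessian is positive definite $\mu_x$-almost
surely, and taking logarithms gives
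\begin{equation}\label{eq:ma}
-\E\ln\det\nabla^2\chi(x)=\KL(Q')-\KL(\mu_x)
 +\tfrac12\E\big[\|x\|^2-\|\nabla\chi(x)\|^2\big].
\end{equation}
Write $\delta=x-\nabla\chi(x)$ for the displacement.

\begin{lemma}[Transport bound]\label{lem:transport}
$n\,\E[k(s)\,a^\top\delta]\le\theta\big(3\mathcal I+\KL(Q')-\KL(\mu_x)\big)$.
\end{lemma}

\begin{proof}
Let $\chi_r$ be the convolution of $\chi$ with $\N(0,r^2I)$, and put
$\delta_r=x-\nabla\chi_r(x)$. The function $\chi_r$ is smooth and convex, with
bounded gradient and Hessian. Apply \eqref{eq:dynkin} to
$\psi=v^\top\delta_r$. Its mean under $\mu_0$ is zero, so by \eqref{eq:kick}
\[
\E[v^\top\delta_r]+n\,\E[k(s)\,a^\top\delta_r]
=\theta\,\E\big[v^\top(I-\nabla^2\chi_r)v-x^\top\delta_r\big].
\]
As $r\to0$, the gradient and Hessian of $\chi_r$ converge to those of $\chi$ at
every point where $\chi$ has a second-order expansion, hence almost everywhere.
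The gradients are uniformly bounded and the Hessians are positive
semidefinite. Dominated convergence and Fatou's lemma therefore give
\begin{equation}\label{eq:virial}
n\,\E[k(s)\,a^\top\delta]
\le\theta\,\E\big[v^\top(I-\nabla^2\chi)v-x^\top\delta\big]-\E[v^\top\delta].
\end{equation}
Now apply the Donsker--Varadhan inequality conditionally on $x$, first to
$\frac12v^\top(I-\nabla^2\chi)v$ and then to $-\theta v^\top\delta$. The
Gaussian integrals are explicit, and we get
\[
\E\big[v^\top(I-\nabla^2\chi)v\big]\le2\mathcal I-\E\ln\det\nabla^2\chi,
\qquad
-\E[v^\top\delta]\le\frac{\mathcal I}\theta+\frac\theta2\,\E\|\delta\|^2.
\]
Substitute these bounds and \eqref{eq:ma} into \eqref{eq:virial}. The quadratic
terms cancel, since
\[
\tfrac12\big(\|x\|^2-\|\nabla\chi(x)\|^2\big)-x^\top\delta
=-\tfrac12\|\delta\|^2.
\]
What remains is $(2\theta+1/\theta)\mathcal I+\theta(\KL(Q')-\KL(\mu_x))$, and
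$\theta\ge1$.
\end{proof}

\subsection{Conclusion}

Couple $w=\sigma x$ with $u=\sigma\nabla\chi(x)$. By convexity of $f$, and
because $f\ge0$ and $0<\Lambda'\le1$,
\[
G\sigma\,a^\top\delta\ge\Lambda'(f(w))\big(f(w)-f(u)\big)
\ge\min\{f(w),2H\}-f(u)=\Xi.
\]
Choose
\[
\lambda=\frac{\Xi}{3\theta G\sigma}=\frac{c\eta\,\Xi}9.
\]
Then $\lambda\le\frac16$ since $\Xi\le2H$, and $\lambda$ is square-integrable
since $V_Q<\infty$. As $k\ge0$, Lemma~\ref{lem:transport} gives
\[
n\,\E[\lambda k(s)]\le\mathcal I+\tfrac13\big(\KL(Q')-\KL(\mu_x)\big).
\]
We also have
\[
n(c\lambda-7\lambda^2)=\tfrac b3\big(\Xi-\tfrac79\eta\,\Xi^2\big)
\ge\tfrac b3\big(\Xi-\eta\,\Xi^2\big).
\]
Insert these two bounds and \eqref{eq:work} into Lemma~\ref{lem:entropy}, and
write $\KL(\mu)=\KL(\mu_x)+\mathcal I$. The term $\mathcal I$ cancels. Since
$\KL(\mu_x)=\KL(\muout\|P_\sigma)$ and $\KL(Q')=\KL(Q\|P_\sigma)$, this is the
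inequality of Lemma~\ref{lem:epoch}. \qed

\section{Particle Regret Bound (Proof of Lemma~\ref{lem:particle})}
\label{app:particle}

We may assume that $V_Q$ and $\kappa=\KL(Q\|P_\sigma)$ are finite. We may also
assume that $Q$ has compact support, because conditioning $Q$ on a growing ball
makes $A_Q$, $V_Q$ and $\kappa$ converge to their original values. Put
$A=A_Q+2\eta V_Q+\eps$.

Let the particle continue beyond round $T$ on further independent examples.
Epoch $j$ has $n_j=(1+\alpha)^{j-1}$ and $b_j=c^2\eta n_j/3$. Let $\mu^{(j)}$
be the law of its last prediction, and let $\mu^{(0)}=P_\sigma$. Then epoch $j$
starts from $\mu^{(j-1)}$. Let $J$ be the least index with
$\sum_{j\le J}n_j\ge2T$. From $n_J=1+\alpha\sum_{j<J}n_j$ we get
\[
n_J\le T,\qquad\sum_{j\le J}n_j\le3T,\qquad J=O(\ln^2T).
\]
Define the overshoot $Y(w)=\min\{f(w),2H\}-\ell(w)\in[0,2H]$, and let
\[
\Delta(w)=\E X(w)+\E Y(w),\qquad F(w)=\E f(w).
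\]
Write $\Delta_j,\Phi_j,F_j$ for the means of $\Delta,\Phi,F$ under $\mu^{(j)}$,
and put $\kappa_j=\KL(\mu^{(j)}\|P_\sigma)$.

\paragraph{Absorbing the variance.}
We have $\Xi=X(w)+Y(w)-Z(u)$, so $\Xi^2\le4X(w)^2+8HY(w)+2Z(u)^2$. By
\eqref{eq:central} and $8\eta H\le\frac12$, in epoch $j$ we have
$\E[\Xi-\eta\,\Xi^2]\ge\Delta_j/2-A$. Lemma~\ref{lem:epoch} becomes
\begin{equation}\label{eq:step}
\F_{b_j}(\mu^{(j)})-\F_{b_j}(\mu^{(j-1)})+\frac{\kappa_j}3
 +\frac{b_j\Delta_j}6\le\frac{\kappa+b_jA}3+\frac{n_j}T.
\end{equation}

\paragraph{The cost of cooling.}
Gaussian concentration and the Donsker--Varadhan inequality give
$|\E_\mu F-\E_{P_\sigma}F|\le G\sigma\sqrt{2\KL(\mu\|P_\sigma)}$ for every
$\mu$. Apply this to $\mu^{(j)}$ and to $Q$. With $\E_QF\le H+A_Q$ and
$\sqrt{2r}\le r+\frac12$ we obtain
\begin{equation}\label{eq:crude}
F_j\le A+(H+G\sigma)(1+\kappa+\kappa_j).
\end{equation}
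Next, for all $r\ge0$,
\[
2H\big(\ln\tfrac r{2H}\big)_+\le4H\ln T\cdot\mathbf 1\{r>2H\}+r/T^2.
\]
When $f(w)>2H$ we have $Y(w)\ge H$, and $\E Y(w)\le\Delta(w)$. Therefore
\[
0\le\Delta\le\Phi\le(1+4\ln T)\Delta+F/T^2.
\]
Note that $b_j(H+G\sigma)\le n_j\le T$ for $j\le J$. By the choice of $\alpha$
and \eqref{eq:crude},
\begin{equation}\label{eq:cool}
\F_{b_{j+1}}(\mu^{(j)})-\F_{b_j}(\mu^{(j)})=\alpha b_j\Phi_j
\le\frac{b_j\Delta_j+b_jA+1+\kappa+\kappa_j}{12}.
\end{equation}
At the start, $\Phi\le F$, $n_1=1$ and $\kappa_0=0$ give
$\F_{b_1}(\mu^{(0)})\le b_1A+1+\kappa$.

\paragraph{Summing over epochs.}
Add \eqref{eq:step} for $j\le J$ and \eqref{eq:cool} for $j<J$. The free
energies telescope, and the last one is nonnegative. The terms $\kappa_j/3$
absorb the terms $\kappa_j/12$. This leaves
\[
\frac1{12}\sum_{j\le J}b_j\Delta_j\le5J(1+\kappa)+2A\sum_{j\le J}b_j.
\]
Divide by $c^2\eta/3$ and use $J/c^2=O(\ln^3T)$ to obtain
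\begin{equation}\label{eq:total}
\sum_{j\le J}n_j\Delta_j=O(K/\eta+TA).
\end{equation}

\paragraph{Covering the horizon.}
The epoch lengths $N_j$ are independent and geometric, with mean $1+n_j$ and
second moment at most $2(1+n_j)^2$. Let $N=\sum_{j\le J}N_j$, so that
$\E N\ge2T$. The Chernoff bound with $e^{-r}\le1-r+r^2/2$ for $r\ge0$ gives
\[
\Pr(N<T)\le\exp\Big(-\frac{(\E N)^2}{8\sum_j\E N_j^2}\Big)
\le\exp\Big(-\frac{\E N}{16(1+n_J)}\Big).
\]
For $T\ge128$ we have $2\alpha T\ge1$, and hence
$n_J\le2\alpha\sum_{j\le J}n_j$. So
\[
\frac{\E N}{1+n_J}\ge\frac{\sum_{j\le J}n_j}{n_J}\ge\frac1{2\alpha},
\]
which yields $\Pr(N<T)\le1/T$.

Each prediction is independent of the current example, and
$0\le\E X(w)\le\Delta(w)\le2H$. By the last claim of Lemma~\ref{lem:epoch}, the
expected regret over the first $T$ rounds is therefore at most
\[
\sum_{j\le J}(1+n_j)\Delta_j+2HT\Pr(N<T)\le2\sum_{j\le J}n_j\Delta_j+2H.
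\]
Together with \eqref{eq:total} and $H\le1/\eta$, this proves the lemma. \qed

\end{document}
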